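# ON THE SUFFICIENCY OF PONTRYAGIN'S MAXIMUM PRINCIPLE: AN EXACT CONDITION FOR STABLE WEAK OPTIMALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferreira and Smirnov proved that a refined maximum principle implies weak local optimality for affine systems with a polyhedral control set. We replace their condition by a weaker one, the *graded maximum principle*. It is necessary and sufficient for weak local optimality to persist under a specified class of perturbations that preserve the data of the maximum principle. It is also equivalent to superquadratic growth of the violation function. The result covers nonlinear systems with Lipschitz first derivatives, closed control sets and state constraints, and it admits regular first order boundary arcs along which the system is affine. For piecewise regular processes of smooth affine systems with a polyhedral control set and a fixed initial point, the condition reduces to a pointwise test on two adjoint functions.

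*2020 Mathematics Subject Classification.* 49K15.

*Key words and phrases.* Pontryagin's maximum principle, sufficient condition, state constraints.

## 1. Introduction

Most sufficient conditions in optimal control rest on the second variation. This is so for bang-bang controls [1, 11], for boundary arcs [2, 4], and in works that combine second order hypotheses with growth of the switching function [3, 5, 12]. First order conditions for bang-bang controls are given in [11, 14]. Ferreira and Smirnov [6] showed that, for an affine system with a polyhedral control set, weak local optimality follows from the maximum principle as soon as the maximum is attained with a margin $\sigma(t)$ such that $\operatorname{meas}\{\sigma<a\}\le\gamma a$. This excludes multiple zeros of the switching function, and every boundary arc on which the control is not a vertex. They asked what has to be added to the maximum principle, and for which systems.

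We answer with an equivalence. Call a weak local minimizer *stable* if it remains one under the second order perturbations described in Section 2. Theorem 3.4 shows that stability is equivalent to a *graded maximum principle*, and also to a growth property of the given problem alone. It contains Theorems 3.3 and 4.1 of [6] and needs no normality assumption. For piecewise regular processes of affine problems with a polyhedral control set and a fixed initial point, Theorem 4.1 makes the condition explicit. Along each arc, the number of active state constraints must equal the dimension of the face containing the control, and their multipliers must have positive densities. At every multiple zero of a switching function, a second adjoint function must have a prescribed sign.

Necessity refers to stability, not to optimality in one particular problem, and the perturbed dynamics may be discontinuous in time. The minimum obtained is weak, so our results do not contain the known theorems on strong minima. Nor do they follow from them: the processes in Section 5 pass our test, violate the condition of [6], and are neither strong nor $L_1$-local minimizers.

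Three ideas are borrowed. The violation function is due to Levitin, Milyutin and Osmolovskii [10]. The integration by parts in Lemma 2.1 goes back to Goh [7]. Testing a condition against all problems with given first order data follows Gould and Tolle [8].

## 2. Preliminary considerations

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_p$ for the $L_p$-norm, $A^*$ for the transpose of $A$, and $r^+=\max\{r,0\}$. The total variation of a measure is $\|\mu\|$. Positive constants $C$ and $c$ may change from line to line.

The problem under study is

$$\phi(x(T))\to\inf,\tag{2.1}$$
$$\dot x=F(t,x,u),\quad u\in U,\tag{2.2}$$
$$h(\cdot,x(\cdot))\in\mathcal Z.\tag{2.3}$$

Here $x\in R^n$, $U\subset R^m$ is closed, and $\mathcal Z\subset C([0,T];R^k)$ is closed and convex. Thus (2.3) includes endpoint and pathwise constraints. The functions $F$ and $\nabla_xF$ are measurable in $t$; on bounded sets they are bounded and Lipschitz in $(x,u)$, uniformly in $t$. The functions $h$, $\nabla_xh$ and $\nabla\phi$ are continuous, and locally Lipschitz in $x$ uniformly in $t$.

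Fix an admissible process $(\hat u,\hat x)$ with $\hat u$ bounded, and put

$$A(t)=\nabla_xF(t,\hat x,\hat u),\qquad \Delta(t,v)=F(t,\hat x,\hat u+v)-F(t,\hat x,\hat u),$$
$$\hat h(t)=h(t,\hat x),\qquad N(t)=\nabla_xh(t,\hat x),\qquad U_\epsilon(t)=\{v\in U-\hat u(t):|v|\le\epsilon\}.$$

A *variation* is a pair $\omega=(b,v)$, where $b\in R^n$ and $v$ is measurable with $\hat u+v\in U$. Set $\|\omega\|=\max\{|b|,|v|_\infty\}$ and $\|\omega\|_1=|b|+|v|_1$. We consider only variations with $\|\omega\|$ small. Let $x_\omega$ be the trajectory with control $\hat u+v$ starting at $\hat x(0)+b$, and let $\bar x$ solve

$$\dot{\bar x}=A\bar x+\Delta(t,v),\qquad \bar x(0)=b.$$

The process is a *weak local minimizer* if no admissible variation with small $\|\omega\|$ lowers the cost. The violation function and its linearization are

$$V(\omega)=(\phi(x_\omega(T))-\phi(\hat x(T)))^++\operatorname{dist}(h(\cdot,x_\omega),\mathcal Z),$$
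$$\bar V(\omega)=\langle\nabla\phi(\hat x(T)),\bar x(T)\rangle^++\operatorname{dist}(\hat h+N\bar x,\mathcal Z).$$

**Multipliers.** A *multiplier* is a pair $\lambda=(\lambda_0,\mu)$, where $\lambda_0\ge0$ and $\mu$ is an $R^k$-valued Borel measure on $[0,T]$. It is *normalized* if $\lambda_0\le1$ and $\|\mu\|\le1$. Its *adjoint function* solves $dp=-A^*p\,dt+N^*d\mu$ with $p(T+)=-\lambda_0\nabla\phi(\hat x(T))$. In terms of the fundamental matrix $\Phi$ of $A$,

$$p(t)=-\lambda_0\Phi^*(T,t)\nabla\phi(\hat x(T))-\int_{]t,T]}\Phi^*(\tau,t)N^*(\tau)\,d\mu(\tau).\tag{2.4}$$

The value $p(0-)$ includes the atom at $0$. Define

$$s(\mu)=\sup_{z\in\mathcal Z}\int\langle z-\hat h,d\mu\rangle\ge0,\qquad L(\lambda,\omega)=\lambda_0\langle\nabla\phi(\hat x(T)),\bar x(T)\rangle+\int\langle N\bar x,d\mu\rangle.$$

Integration by parts gives

$$L(\lambda,\omega)=-\langle p(0-),b\rangle-\int_0^T\langle p,\Delta(t,v)\rangle dt.\tag{2.5}$$

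For normalized $\lambda$ the definitions give

$$L(\lambda,\omega)-s(\mu)\le\bar V(\omega).\tag{2.6}$$

A multiplier is *exact* if $s(\mu)=0$, $p(0-)=0$ and, for some $\epsilon>0$, $\langle p(t),\Delta(t,v)\rangle\le0$ for all $v\in U_\epsilon(t)$, a.e. These are the conditions of the maximum principle, localized near $\hat u$, without nontriviality. By (2.5) and measurable selection, $\lambda$ is exact if and only if $s(\mu)=0$ and $L(\lambda,\omega)\ge0$ for all small $\omega$.

**Regular arcs.** The constraints are *standard* if they consist of inequalities $h_j(t,x(t))\le0$ on $[0,T]$ for $j\le k_0$, and of a closed convex constraint on the values of the other components at $0$ and $T$. In this case $s(\mu)<\infty$ implies that $\mu_j\ge0$ for $j\le k_0$ and that the other components are concentrated on $\{0,T\}$. Moreover, $s(\mu)$ is then the sum of $\sum_{j\le k_0}\int|\hat h_j|d\mu_j$ and a nonnegative endpoint term.

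For standard constraints, an interval $I=[\alpha,\beta]$, $\alpha<\beta$, is a *regular arc* if there are a closed convex cone $K$ and a set $J\subset\{1,\dots,k_0\}$ such that:

- **(R1)** On $I$ we have $F=f(t,x)+g(t,x)u$, the matrix $A$ is continuous, $B=g(t,\hat x)$ and the rows $N_J$ of $N$ are $C^1$, and $\nabla_xg(t,\hat x(t))$ has bounded variation.
- **(R2)** For some $\epsilon_0>0$, $U_{\epsilon_0}(t)=\{v\in K:|v|\le\epsilon_0\}$ a.e. on $I$.
- **(R3)** $\hat h_j=0$ on $I$ for $j\in J$, and $\hat h_j<0$ on $]\alpha,\beta[$ for the other $j\le k_0$.
- **(R4)** With $E=K\cap(-K)$, the map $M(t)=N_J(t)B(t)|_E$ is onto $R^J$ for every $t\in I$.

For example, (R1) and (R2) hold for an affine system with $C^2$ data and polyhedral $U$, if $\hat u$ is continuous on $I$ and stays in the relative interior of one face. Then $E$ is the subspace parallel to that face. Condition (R4) is the usual independence of first order state constraints.

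*We fix a finite, possibly empty, family of non-overlapping regular arcs*, called simply arcs. Nothing is assumed about the structure of the process outside them. If the family is empty, the constraints need not be standard. We always take $\epsilon\le\epsilon_0$.

On an arc let $P$ be the orthogonal projection onto $E$, and let $D=AB-\dot B$. Inside the arc,

$$d(B^*p)=-D^*p\,dt+B^*N^*d\mu.\tag{2.7}$$

Suppose that $PB^*p=0$ inside the arc and that only the components $\mu_J$ are nonzero there. This is the case for exact multipliers. Then (2.7) and (R4) give the classical formula

$$d\mu_J=\nu\,dt,\qquad M^*\nu=PD^*p.\tag{2.8}$$

Hence $p$ solves a fixed linear differential equation with continuous coefficients. Taking one-sided limits at the ends, $p$ is $C^1$ on $I$ and the *density* $\nu$ is continuous on $I$. The densities of normalized exact multipliers are equicontinuous.

Put $d(t,v)=|v-Pv|$ on the arcs and $d(t,v)=|v|$ on the remaining set $S$. Define

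$$\rho_0=|b|+\int_0^Td(t,v)dt,\qquad \rho=|b|+\int_S|v|dt+\sum_I\max_{t\in I}\Big|\int_\alpha^tv\,d\tau\Big|.$$

Note that $\rho=0$ only for $\omega=0$. The cone $K\cap E^\perp$ is pointed, so there is $n_I\in E^\perp$ with

$$d(t,v)\le\langle n_I,v\rangle,\qquad v\in K.\tag{2.9}$$

In particular $\rho_0\le C\rho$. Finally, set $w=N_J\bar x$ on each arc and $\theta=\sum_I\int_I|w|dt$. Since $|w|+|\dot w|\le C\|\omega\|$,

$$|w|_\infty^2\le C\sum_I\int_I|w|(|w|+|\dot w|)dt\le C\|\omega\|\theta.\tag{2.10}$$

**Problems with the same maximum principle.** A *companion* of (2.1)–(2.3) is a problem

$$\tilde\phi(x(T),\pi)\to\inf,\qquad \dot x=\tilde F(t,x,u),\quad u\in U,\qquad \tilde h(\cdot,x(\cdot),\pi)\in\mathcal Z,$$
$$\pi=\Big(x(0)-\hat x(0),\ \int_0^T\zeta(t,u-\hat u)dt\Big),$$

with the following properties.

- The scalar function $\zeta$ is measurable in $t$, uniformly Lipschitz in $v$, and zero at $v=0$. On each arc $\zeta=\langle G(t),v\rangle$ with $G$ of bounded variation.
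- $\tilde F$ has the regularity of $F$, including (R1), and $\tilde F(t,\hat x,u)=F(t,\hat x,u)$, $\nabla_x\tilde F(t,\hat x,\hat u)=A$.
- $\tilde\phi$ and $\tilde h$ have the regularity of $\phi$ and $h$, with $(x,\pi)$ in place of $x$, and differ from them by $O(|x-\hat x|^2+|\pi|^2)$.

The given problem is one of its companions. All companions have the same $\bar V$, the same multipliers and the same Hamiltonian along $\hat x$, so the maximum principle cannot tell them apart. The process is a *stable* weak local minimizer if it is a weak local minimizer of every companion.

**Lemma 2.1.** *The violation function $\tilde V$ of a companion satisfies*

$$|\tilde V-\bar V|\le C\|\omega\|_1^2.\tag{2.11}$$

*If $\dim E=|J|$ on every arc, then also*

$$\rho^2+|\tilde V-\bar V|\le C(\rho_0^2+\|\omega\|\theta).\tag{2.12}$$

*Proof.* Let $u=\hat u+v$ and $r=\tilde F(t,\hat x+\bar x,u)-\tilde F(t,\hat x,u)-A\bar x$. By Gronwall's inequality, the trajectory of the companion differs from $\hat x+\bar x$ by at most $C\max_t|\int_0^tr\,d\tau|$. Hence

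$$|\tilde V-\bar V|\le C\Big(\max_t\Big|\int_0^tr\,d\tau\Big|+|\bar x|_\infty^2+|\pi|^2\Big).\tag{2.13}$$

We have $|r|\le C(|\bar x|^2+|\bar x||v|)$ and $|\bar x|_\infty+|\pi|\le C\|\omega\|_1$. This proves (2.11).

Now let every $M(t)$ be invertible. Differentiating $w=N_J\bar x$, we find on each arc

$$v=M^{-1}\dot w+O(|\bar x|+d(t,v)).\tag{2.14}$$

Substitute this in the equation for $\bar x$ and in $\int_\alpha^tv\,d\tau$, and integrate the terms containing $\dot w$ by parts. Gronwall's inequality gives $|\bar x|_\infty+\rho\le CR$, where $R=\rho_0+|w|_\infty$. Another integration by parts gives $|\pi|\le C\rho$. Also $\int_S|r|dt\le CR^2$.

On an arc, $r=\nabla_x\tilde g(t,\hat x)[\bar x,v]+O(|\bar x|^2)$. By (2.14),

$$\int_\alpha^tr\,d\tau=\int_\alpha^t\Gamma[\bar x,\dot w]\,d\tau+O(R^2),$$

where the bilinear map $\Gamma(\tau)$ has bounded variation. Integrating by parts, the last integral equals

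$$-\int_\alpha^t\Gamma[\dot{\bar x},w]\,d\tau+O(|\bar x|_\infty|w|_\infty)=O(\|\omega\|\theta+R^2).$$

Now (2.12) follows from (2.13) and (2.10). □

## 3. Graded maximum principle

The process satisfies the *graded maximum principle* if the following two conditions hold.

**(G1)** For every $\eta>0$ there are $\epsilon,a_0>0$ such that, whenever $0<a\le a_0$ and $\xi\in R^n$, $|\xi|\le a$, some normalized multiplier satisfies

$$\int_0^T\max_{v\in U_\epsilon(t)}\big(\langle p(t),\Delta(t,v)\rangle+a\,d(t,v)\big)dt+s(\mu)+\epsilon|p(0-)-\xi|\le\eta a^2.\tag{3.1}$$

**(G2)** On every arc $\dim E=|J|$, and there is an exact multiplier whose densities $\nu_j$, $j\in J$, are positive on every closed arc.

The three terms in (3.1) are nonnegative. Thus (G1) asks for the maximum principle with margin $a$, up to an error $\eta a^2$, and lets the multiplier depend on $a$. Condition (G2) is void if there are no arcs.

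Let us check that the hypotheses of [6, Theorem 4.1] imply this principle. That theorem concerns an affine system with constraints on $x(0)$, $x(T)$ and $x(t)$. It assumes a pair $(p,\mu)$ with $dp=-A^*p\,dt+d\mu$ such that

$$\langle p,\Delta(t,v)\rangle\le-\sigma(t)|v|\ \text{ on }U-\hat u(t),\qquad \operatorname{meas}\{\sigma<a\}\le\gamma a,\tag{3.2}$$

for some $\sigma\ge0$ and all small $a$. It also assumes that every admissible trajectory satisfies

$$\int\langle x-\hat x,d\mu\rangle\le0,\qquad \langle p(T)+\nabla\phi(\hat x(T)),x(T)-\hat x(T)\rangle\ge0,$$
$$\langle p(0),x(0)-\hat x(0)\rangle\le-c|x(0)-\hat x(0)|^{q},\qquad 1\le q<2.$$

Take no arcs, let $h=x$, and let $\mathcal Z$ be the closed convex hull of the admissible trajectories. Put $\lambda_0=1$, and add to $\mu$ the atoms $p(0)-\xi$ at $0$ and $-p(T)-\nabla\phi(\hat x(T))$ at $T$. The left side of (3.1) is then at most

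$$\epsilon\int_0^T(a-\sigma)^+dt+\sup_{r\ge0}(ar-cr^q)\le\epsilon\gamma a^2+o(a^2).$$

Dividing the multiplier, $a$ and $\xi$ by a fixed constant, we obtain (G1). When the initial point is not fixed, it is required to be close to $\hat x(0)$, as it is in the proof in [6].

The next lemma produces multipliers from inequalities for $\bar V$.

**Lemma 3.1.** *Let $\Omega=\{\omega:\|\omega\|\le\epsilon,\ \|\omega\|_1<R\}$, where $0<R\le\infty$. Let*

$$\ell(\omega)=\ell_0+\langle\xi,b\rangle+\int_0^T\zeta(t,v)dt,$$

*where $\zeta$ is measurable in $t$, continuous in $v$ and bounded for $|v|\le\epsilon$. If $\bar V\ge\ell$ on $\Omega$, then some normalized multiplier satisfies $L(\lambda,\cdot)-s(\mu)\ge\ell$ on $\Omega$.*

*Proof.* We use the standard chattering construction. Take $\omega_1,\omega_2$ and $\vartheta\in[0,1]$, and divide $[0,T]$ into $i$ equal intervals. Use $v_1$ on the first fraction $\vartheta$ of each interval and $v_2$ on the rest, and let $b=\vartheta b_1+(1-\vartheta)b_2$. As $i\to\infty$, the primitives of $\Delta(t,v)$, $\zeta(t,v)$ and $|v|$ converge uniformly to the corresponding convex combinations, and so does $\bar x$. Hence the closure $W$ of

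$$\{(\langle\nabla\phi(\hat x(T)),\bar x(T)\rangle,\ N\bar x,\ \ell(\omega)):\omega\in\Omega\}$$

is convex. It does not meet the open convex set

$$\{(r,z,l):l>r^++\operatorname{dist}(\hat h+z,\mathcal Z)\}.$$

Separate the two sets by a closed hyperplane. It is not vertical, since the second set contains points with arbitrary $(r,z)$. We obtain an affine function $\lambda_0r+\int\langle z,d\mu\rangle-s_0$ which is at least $l$ on $W$ and nowhere exceeds $r^++\operatorname{dist}(\hat h+z,\mathcal Z)$. The latter property forces $0\le\lambda_0\le1$, $\|\mu\|\le1$ and $s_0\ge s(\mu)$. □

**Main inequalities.** We now relate (G1) and (G2) to the growth of $\bar V$.

**Lemma 3.2.** *Condition (G1) holds if and only if for every $\kappa>0$ there is $\epsilon>0$ such that*

$$\bar V(\omega)\ge\kappa\rho_0^2\quad\text{whenever }\|\omega\|\le\epsilon.\tag{3.3}$$

*Condition (G2) implies, for small $\omega$,*

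$$\theta\le C\bar V(\omega).\tag{3.4}$$

*Proof.* Assume (G1). Take $\xi=-ab/|b|$, or $\xi=0$ if $b=0$. From (2.5), (2.6) and (3.1) we get $\bar V\ge a\rho_0-\eta a^2$. For small $\omega$ with $\rho_0>0$ we may choose $a=\rho_0/(2\eta)$. This gives $\bar V\ge\rho_0^2/(4\eta)$.

Conversely, (3.3) implies, for $|\xi|\le a$,

$$\bar V\ge a\rho_0-\frac{a^2}{4\kappa}\ge-\langle\xi,b\rangle+a\int_0^Td(t,v)dt-\frac{a^2}{4\kappa}.$$

Apply Lemma 3.1 with $R=\infty$ and use (2.5). Maximizing over $b$ and, by measurable selection, over $v$, we obtain (3.1) with $\eta=1/(4\kappa)$.

Finally, let $\lambda$ be a normalized multiplier as in (G2). For $z\in\mathcal Z$, complementarity and positivity of the densities give

$$\int\langle z-\hat h,d\mu\rangle\le-c\sum_I\int_I|z_J|dt\le-c\theta+C|\hat h+N\bar x-z|_\infty.$$

Therefore

$$0\le L(\lambda,\omega)\le\langle\nabla\phi(\hat x(T)),\bar x(T)\rangle^++C|\hat h+N\bar x-z|_\infty-c\theta.$$

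Taking the infimum over $z$ yields (3.4). □

**Lemma 3.3.** *Suppose there are $\epsilon>0$ and $\kappa>9c_0\ge0$ such that*

$$\bar V(\omega)+c_0\|\omega\|_1^2\ge\kappa\Big|\int_\alpha^\tau v\,dt\Big|^2\tag{3.5}$$

*for every arc $I$, every $\tau\in I$ and all $\|\omega\|\le\epsilon$. Then (G2) holds.*

*Proof.* Fix an interior point $\tau$ of an arc and a unit vector $e\in E$ such that all components of $M(\tau)e$ are negative. The last requirement is void if $J=\emptyset$. For small $\delta>0$ put

$$\Omega_\delta=\{\|\omega\|\le\epsilon,\ \|\omega\|_1<3\epsilon\delta\},\qquad \ell_\delta(\omega)=2\kappa\epsilon\delta\Big\langle e,\int_\alpha^\tau v\,dt\Big\rangle-(\kappa+9c_0)\epsilon^2\delta^2.$$

By (3.5), $\bar V\ge\ell_\delta$ on $\Omega_\delta$. Lemma 3.1 gives normalized multipliers with

$$L(\lambda_\delta,\omega)-s(\mu_\delta)\ge\ell_\delta(\omega),\qquad\omega\in\Omega_\delta.\tag{3.6}$$

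Taking $\omega=0$, we get $s(\mu_\delta)=O(\delta^2)$. Next take any $\omega$ with $\|\omega\|\le\epsilon$, and chatter between $\omega$ and $0$ with $\vartheta=\delta/(1+T)$. Then (3.6) gives $L(\lambda_\delta,\omega)\ge-C\delta$. Along a sequence $\delta\to0$ the multipliers converge weakly\* to a normalized multiplier $\lambda$. It is exact, by these two estimates and the lower semicontinuity of $s$.

Near $\tau$ the measures $\mu_\delta$ have nonnegative components, and by (2.8) their limit has no atom at $\tau$. So they do not concentrate at $\tau$, and (2.4) gives

$$\sup_{|t-\tau|\le\delta}|p_\delta(t)-p(\tau)|\to0.$$

Let $y(t)=\epsilon(\delta-|t-\tau|)^+e$. The variation $(0,\dot y)$ belongs to $\Omega_\delta$. By (3.6), (2.5) and (2.7),

$$(\kappa-9c_0)\epsilon^2\delta^2\le-\int\langle p_\delta,B\dot y\rangle dt=-\int\langle p_\delta,Dy\rangle dt+\int\langle NBy,d\mu_\delta\rangle.$$

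In the last integral the components in $J$ contribute a nonpositive amount. The others contribute $O(\delta^3)$, since by (R3) their mass near $\tau$ is at most $Cs(\mu_\delta)$. Divide by $\epsilon\delta^2$, pass to the limit and use (2.8):

$$-\langle\nu(\tau),M(\tau)e\rangle=-\langle p(\tau),D(\tau)e\rangle\ge(\kappa-9c_0)\epsilon.\tag{3.7}$$

The lower bound does not depend on $(\tau,e)$. By (R4), the pairs considered are dense in the compact set

$$X_I=\{(\tau,e)\in I\times E:|e|=1,\ M(\tau)e\le0\}.$$

For every exact multiplier the left side of (3.7) is nonnegative on $X_I$. By equicontinuity of the densities, each point of $X_I$ has a neighbourhood on which it is positive for some exact multiplier. Adding finitely many of these, we get one exact multiplier for which it is positive on all the sets $X_I$.

A unit vector in $\ker M(\tau)$ would contradict this, so $M(\tau)$ is bijective. Choosing $e$ so that $M(\tau)e$ is a negative multiple of the $j$-th coordinate vector, we get $\nu_j(\tau)>0$. □

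**Sufficiency and necessity of the graded maximum principle.**

**Theorem 3.4.** *Under the assumptions of Section 2, and for any fixed family of regular arcs, the following are equivalent.*

1. *The process $(\hat u,\hat x)$ satisfies the graded maximum principle.*
2. *For every $\kappa>0$ there is $\epsilon>0$ such that $V(\omega)\ge\kappa\rho^2$ whenever $\|\omega\|\le\epsilon$.*
3. *The process is a stable weak local minimizer.*

*In this case it is a strict weak local minimizer of (2.1)–(2.3) and of every companion.*

*Proof.* *(1) implies (2) and (3).* By Lemma 3.2, $\rho_0^2+\|\omega\|\theta=o(1)\bar V$ as $\|\omega\|\to0$. By (2.12), every companion satisfies

$$\rho^2+|\tilde V-\bar V|\le o(1)\bar V.$$

So for every $\kappa$ we have $\tilde V\ge\bar V/2\ge\kappa\rho^2$ for small $\omega$. An admissible variation that does not increase the cost has $\tilde V=0$, and is therefore zero.

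*(2) implies (1).* Let $c_0$ be the constant in (2.11) for the given problem, and take $\kappa>9c_0$. Then (3.5) holds, and Lemma 3.3 gives (G2). Now (2.12) and (3.4) show that, for every $\kappa$ and small $\omega$,

$$\kappa\rho^2\le V\le2\bar V+C\rho_0^2,$$

with $C$ independent of $\kappa$. Since $\rho_0\le C\rho$, we get (3.3), and hence (G1).

*(3) implies (1).* We first show that, for every $\zeta$ allowed in the definition of a companion and every $\kappa>0$,

$$\bar V(\omega)\ge\kappa|\pi|^2\quad\text{for all small }\omega.\tag{3.8}$$

Otherwise there are $\omega_i\to0$ with $\bar V(\omega_i)<\kappa|\pi_i|^2$. Then $\pi_i\ne0$ and $\pi_i\to0$, so we may assume $|\pi_{i+1}|\le|\pi_i|/4$. Choose continuous functions $z_i$ with

$$|z_i|_\infty\le\kappa|\pi_i|^2,\qquad \hat h+N\bar x_i+z_i\in\mathcal Z.$$

Let $\chi$ be a smooth function supported in the ball of radius $1/2$, with $\chi(0)=1$. Define

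$$\tilde F=F(t,\hat x,u)+A(x-\hat x),$$
$$\tilde\phi=\phi(\hat x(T))+\langle\nabla\phi(\hat x(T)),x-\hat x(T)\rangle-\kappa|\pi|^2,$$
$$\tilde h=\hat h+N(x-\hat x)+\sum_iz_i(t)\,\chi\Big(\frac{\pi-\pi_i}{|\pi_i|}\Big).$$

The terms of the series have disjoint supports and uniformly bounded second derivatives in $\pi$. Its sum is therefore $O(|\pi|^2)$ and has a Lipschitz gradient in $\pi$. Thus we have defined a companion. In it, every $\omega_i$ is admissible and lowers the cost, contrary to (3). This proves (3.8).

Take $\zeta=|v|$ on $S$ and $\zeta=\langle n_I,v\rangle$ on the arcs. By (2.9), $\rho_0\le2|\pi|$. So (3.8) gives (3.3), and (G1) holds.

To obtain (G2), fix an arc $I$. In the Banach space $BV(I;R^m)$ consider the sets

$$\Big\{G:\Big(\int_I\langle G,v\rangle dt\Big)^2\le\bar V(\omega)\ \text{ whenever }\|\omega\|\le1/i\Big\},\qquad i=1,2,\dots$$

They are closed, convex and symmetric, and by (3.8) they cover the space. By Baire's theorem one of them contains a ball centred at zero. The functions $e\,1_{[\alpha,\tau]}$, with $|e|=1$ and $\tau\in I$, form a bounded set. Hence (3.5) holds with $c_0=0$ and some $\kappa,\epsilon>0$. Lemma 3.3 completes the proof. □

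## 4. Affine problems with a polyhedral set of controls

In this section $F=f+gu$, the functions $f,g,\phi,h$ are $C^2$, and $U$ is polyhedral. The constraints are standard. The endpoint constraints are $x(0)=x_0$ and finitely many equalities and inequalities on $x(T)$.

The process is *piecewise regular* if the arcs cover $[0,T]$ and the junctions are transversal. The latter means that, on each arc, every $\hat h_j$ with $j\le k_0$, $j\notin J$, has a nonzero one-sided derivative at any end where it vanishes.

The *edges* of an arc are the unit generators $e$ of the extreme rays of $K\cap E^\perp$. An exact multiplier defines the *switching functions*

$$\sigma_e(t)=-\langle p(t),B(t)e\rangle\ge0,$$

which are $C^1$ on the closed arc.

Consider a multiplier $(\lambda_0',\mu'+\mu'')$ in which $s(\mu')=0$ and $\mu''$ is a sum of signed measures, each supported on a closed arc and having only components in the corresponding $J$. We call its adjoint function $\psi$ *auxiliary* if $\psi(0-)=0$ and $PB^*\psi=0$ inside every arc. No maximum condition is imposed along the edges. By (2.8), $\psi$ is $C^1$ on each arc. Values at the ends of an arc are understood as one-sided limits.

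**Theorem 4.1.** *A piecewise regular process satisfies the graded maximum principle if and only if there are a multiplier as in (G2) and an auxiliary function $\psi$ such that, on every arc $I$, $\dim E=|J|$ and, for every edge $e$ and every $t\in I$,*

$$\sigma_e(t)=\dot\sigma_e(t)=0\quad\Longrightarrow\quad\langle\psi(t),B(t)e\rangle<0.\tag{4.1}$$

*Proof.* *Sufficiency.* Let $\lambda$ and $\lambda'$ be the multipliers of $p$ and $\psi$. The set of multiple zeros of $\sigma_e$ is compact. After rescaling $\psi$, it lies in $O_e=\{t\in I:\langle\psi,Be\rangle<-1\}$ for all arcs and edges.

On the compact set $I\setminus O_e$ the nonnegative function $\sigma_e$ can vanish only at $\alpha$ or $\beta$, with nonzero slope. Hence $\sigma_e\ge c\operatorname{dist}(t,\{\alpha,\beta\})$ there, and

$$\int_I\big(a+\langle p+a\psi,Be\rangle\big)^+dt\le Ca^2,\qquad a>0.$$

Every $v\in K$ has the form $Pv+\sum_e c_ee$ with $c_e\ge0$, and $d(t,v)\le\sum_e c_e\le C|v|$ by (2.9). So (2.5) gives

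$$L(\lambda+a\lambda',\omega)\ge a\int_0^Td(t,v)dt-C\|\omega\|a^2.$$

For $a\le1$, inequalities (2.6), (2.10) and (3.4) give

$$L(\lambda+a\lambda',\omega)\le C\bar V+Ca|w|_\infty\le C(\bar V+\|\omega\|a^2).$$

Also $|b|\le\bar V$, because the initial point is fixed. Hence $a\rho_0\le C(\bar V+\|\omega\|a^2)$. Choosing $a=\kappa\rho_0$, we get $\bar V\ge\kappa\rho_0^2/(2C)$ for small $\omega$. Lemma 3.2 yields (G1).

*Necessity.* Apply (G1) with $\eta=1$ and $\xi=0$. We get multipliers $\lambda_a$ with $s(\mu_a)\le a^2$ and $p_a(0-)=O(a^2)$. Testing the maximum in (3.1) on $E$ and on the edges gives

$$\int_I|PB^*p_a|dt+\int_I(a+\langle p_a,Be\rangle)^+dt\le Ca^2.\tag{4.2}$$

We shall turn $p_a$ into an auxiliary function by two changes of size $O(a^2)$ in $L_1$.

First we arrange that $s(\mu_a)=0$. Delete the multipliers of inactive terminal inequalities and of state constraints that are never active; their mass is $O(a^2)$. For the other $j\le k_0$, transversality gives $|\hat h_j(t)|\ge c\operatorname{dist}(t,\{\hat h_j=0\})$. Move the mass of $\mu_{a,j}$ to the nearest zero of $\hat h_j$. By (2.4), moving a unit mass over a distance $r$ changes $p_a$ in $L_1$, and also $p_a(0-)$, by $O(r)$. Since $\int|\hat h_j|d\mu_{a,j}\le a^2$, the total change is $O(a^2)$. We keep the notation; (4.2) remains valid.

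Next we arrange orthogonality to $BE$. On each arc put $m_I=(M^*)^{-1}PB^*p_a$, and extend $m_I$ by zero. It has bounded variation, and $|m_I|_1=O(a^2)$. The function $p'=p_a-\sum_IN_J^*m_I$ satisfies $PB^*p'=0$ on each arc and

$$dp'=-A^*p'dt+N^*d\mu_a-\sum_IN_J^*dm_I+r\,dt,\qquad r=-\sum_I(\dot N_J^*+A^*N_J^*)m_I.$$

To remove $r$, solve backwards the equation

$$dy=-A^*y\,dt+r\,dt+\sum_IN_J^*dm_I',\qquad y(T+)=0,$$

choosing the measures $dm_I'$ as follows. At the right end of $I$ place the atom which makes $PB^*y(\beta-)=0$. Inside $I$ take the density $(M^*)^{-1}P(D^*y-B^*r)$, which keeps $PB^*y$ equal to zero. Gronwall's inequality gives $|y|_\infty\le C|r|_1=O(a^2)$.

Put $\psi_a=p'-y$. The multiplier of the constraint $x(0)=x_0$ can be adjusted so that $\psi_a(0-)=0$. Then $\psi_a$ is auxiliary, $|\psi_a-p_a|_1=O(a^2)$, and for some $\gamma>0$

$$\int_I(a+\langle\psi_a,Be\rangle)^+dt\le\gamma a^2.\tag{4.3}$$

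On each arc the functions $\psi_a$ are bounded in $L_1$ and solve one linear differential equation. So along a sequence $a\to0$ they converge in $C^1$ on every arc, while $\lambda_a$ converges weakly\* to some $\lambda$. By (2.4), the limit of $\psi_a$ is the adjoint function $p$ of $\lambda$. Passing to the limit in (4.3) shows that $\lambda$ is exact.

We claim that $p$ and $\psi_a$ satisfy (4.1) for small $a$ in this sequence. Suppose that $\dot\sigma_e(t)=0$ and $\langle\psi_a(t),B(t)e\rangle\ge0$. Take a subinterval of the arc of length $4\gamma a$ containing $t$. By $C^1$ convergence, if $a$ is small, uniformly in $t$, the derivative of $\langle\psi_a,Be\rangle$ has modulus at most $1/(8\gamma)$ on this subinterval. The integrand of (4.3) is then at least $a/2$ there. So the integral is at least $2\gamma a^2$, a contradiction.

Finally, add to $\lambda$ the multiplier provided by (G2). A multiple zero of a sum of two nonnegative $C^1$ functions is a multiple zero of both, also at the ends of an interval. Thus (4.1) is preserved. □

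Without pathwise constraints no assumption on the structure of the control is needed.

**Theorem 4.2.** *Let $k_0=0$, let $\hat u$ be bounded and measurable, and choose no arcs. The graded maximum principle holds if and only if $\hat u$ coincides a.e. with a piecewise constant function whose values are vertices of $U$, and (4.1) holds on its intervals of constancy for some exact multiplier and some auxiliary function.*

*If moreover $x(T)$ is free, the graded maximum principle is equivalent to (3.2) for the adjoint function with $p(T)=-\nabla\phi(\hat x(T))$.*

*Proof.* Assume (G1) with $\eta=1$ and $\xi=0$, and denote by $\Psi_a(t)$ the integrand in (3.1). Decreasing $\epsilon$ preserves (3.1), so we may take it smaller than the distance between any two vertices.

If $\hat u(t)$ is not a vertex, then $U_\epsilon(t)$ contains a pair $\pm v\ne0$, and $\Psi_a(t)\ge a|v|$. Since $a^{-1}\int\Psi_a\,dt\to0$, Fatou's lemma shows that such $t$ form a null set.

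The functions $q_a=B^*p_a$ have a common Lipschitz constant $\Lambda>0$ on $]0,T[$. Let $t'=t+a/\Lambda$, and suppose that $\hat u(t)$ and $\hat u(t')$ are different vertices. With $e$ the unit vector pointing from the first to the second,

$$\Psi_a(t)+\Psi_a(t')\ge\epsilon\big(2a+\langle q_a(t)-q_a(t'),e\rangle\big)\ge\epsilon a.$$

The set of such $t$ therefore has measure at most $2a/\epsilon$. Consequently

$$\int_0^{T-\delta}|\hat u(t+\delta)-\hat u(t)|dt\le C\delta$$

for small $\delta$. So $\hat u$ agrees a.e. with a function of bounded variation, and it switches finitely often.

For such a control, the intervals of constancy are regular arcs with $E=\{0\}$ and $J=\emptyset$. Adopting them as arcs does not change the graded maximum principle. Theorem 4.1 now gives the first assertion.

Let $x(T)$ be free. On $]0,T[$ all exact and auxiliary adjoint functions are then nonnegative multiples of $p$. If the exact one is a positive multiple, (4.1) excludes multiple zeros. If it is zero, (4.1) gives $\langle p,Be\rangle<0$ everywhere. In both cases (3.2) holds with $\sigma=c\operatorname{dist}(t,\{\alpha,\beta\})$ on each arc. The converse was shown in Section 3. □

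**Note.** For a free right endpoint, then, the condition of [6] is necessary for stability. With constraints it is not, as Section 5 shows.

**Note.** Let the process be piecewise regular and let $B(t)$ be injective for all $t$. We have $\dot x_\omega-\dot{\hat x}=Bv+O(|x_\omega-\hat x|)$. Integration by parts and Gronwall's inequality show that $\rho$ is comparable to $|x_\omega-\hat x|_\infty$.

Suppose also that $0$ is an interior point of $\{\hat h+N\bar x-z:\|\omega\|\le1,\ z\in\mathcal Z\}$. By Robinson's theorem [13] (see also [9]), every small $\omega$ is then within $CV(\omega)$ of an admissible $\omega'$. Hence $V(\omega')\le CV(\omega)$ and $\rho(\omega)\le\rho(\omega')+CV(\omega)$, so statement (2) of Theorem 3.4 need only be checked on admissible variations. Under these assumptions the test of Theorem 4.1 holds exactly when

$$\frac{\phi(x(T))-\phi(\hat x(T))}{|x-\hat x|_\infty^2}\to+\infty$$

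along admissible processes with $0<|u-\hat u|_\infty\to0$.

## 5. Illustrative examples

**Example 1.** The first problem has a degenerate switching function:

$$\begin{aligned}&x_2(3)-(x_3(3)-4)^2\to\inf,\\&\dot x_1=u,\quad \dot x_2=(1-t)r(t)u,\quad \dot x_3=tu,\\&u\in[0,1],\quad x(0)=0,\quad x_1(3)=2,\end{aligned}$$

where $r(t)=(t-2)^2$. Let $\hat u=0$ on $[0,1[$ and $\hat u=1$ on $[1,3]$.

The adjoint functions are constants $(p_1,-\lambda_0,0)$, and the switch at $t=1$ forces $p_1=0$ for an exact multiplier. The switching function is $\lambda_0|1-t|r(t)$. Any margin $\sigma$ therefore has $\operatorname{meas}\{\sigma<a\}\ge c\sqrt a$, and (3.2) fails for every multiplier.

For $\lambda_0=1$ the only multiple zero is $t=2$, where the edge is $e=-1$. The auxiliary function $\psi=(1,0,0)$ gives $\langle\psi,Be\rangle=-1$. By Theorems 4.2 and 3.4, the process is a strict and stable weak local minimizer. The same $\psi$ works for any nonnegative $C^2$ function $r$ that is positive on $[0,1]$, even one vanishing on all of $[2,3]$.

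Return to $r=(t-2)^2$. Changing the control to $1$ on $[1-2\delta,1]$ and to $0$ on $[2-\delta,2+\delta]$ is admissible and changes the cost by $-2\delta^2+O(\delta^3)$. So the minimum is neither strong nor $L_1$-local.

If the constraint $x_1(3)=2$ is dropped, the switching function stays the same but $\psi$ is no longer available. Weak optimality is then lost: the variation $v=-\epsilon$ on $[2-\delta,2+\delta]$ changes the cost by $\frac23\epsilon\delta^3-16\epsilon^2\delta^2$, which is negative for $\delta\le\epsilon$.

**Example 2.** The second problem has a boundary arc and two noncommuting control fields:

$$\begin{aligned}&x_3(2)\to\inf,\\&\dot x_1=u_1,\quad\dot x_2=u_2,\quad\dot x_3=x_1+x_2-x_1^2-3x_1u_2,\\&u\in[0,1]\times[-1,1],\quad x_2(t)\ge0,\quad x(0)=(0,1,0).\end{aligned}$$

Let $\hat u=(0,-1)$ on $[0,1[$ and $\hat u=(0,0)$ on $[1,2]$. On the second interval the control is not a vertex, so any margin $\sigma$ vanishes there and (3.2) fails.

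The process is piecewise regular. On $[1,2]$ one constraint is active and $E=\{0\}\times R$. Take $\lambda_0=1$ and the density $\nu=1$ on $[1,2]$. The adjoint function is

$$p(t)=\begin{cases}(4t-5,\ t-1,\ -1),&t\in[0,1],\\(t-2,\ 0,\ -1),&t\in[1,2].\end{cases}$$

The switching functions are $5-4t$ and $1-t$ on the first arc, and $2-t$ on the second. They have no multiple zeros, so Theorem 4.1 applies with $\psi=0$. The process is a strict and stable weak local minimizer.

Using $u=(1,1)$ on $[2-\delta,2]$ changes the cost by $-\delta^2/2-\delta^3/3$. Hence this minimum, too, is neither strong nor $L_1$-local.
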